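\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage{algorithmic}
\usepackage[ruled,vlined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\def\cY{\mathcal{Y}}
\def\bX{\mathbb{X}}
\def\htheta{\hat{\theta}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\title{A short proof of uniform ergodicity for data augmentation\\ with rejected proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rao, Lin and Dunson that their data augmentation
algorithm for rejection sampling models is uniformly ergodic. The idea is that an iteration
in which no proposal is rejected erases all memory of the current parameter. With $n$
observations and acceptance probability at least $R$, this bounds the mixing rate by $1-R^n$.
The bound implies the original one, and needs no upper or lower bounds on the target and
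proposal densities. A finite model shows that it is the best possible in terms of $R$ and $n$.
\end{abstract}

\section{Introduction}

When data are the output of a rejection sampler, their likelihood involves the probability
of acceptance, an integral that can seldom be evaluated. \citet{rao2016} avoid this integral
with a Markov chain that alternates between imputing the rejected proposals and updating the
parameter. Their main theorem says that this chain is uniformly ergodic, and gives an
explicit rate. Its proof controls the conditional density of the parameter for every
possible configuration of rejected proposals, and then sums over all configurations.

We show that one configuration is enough: the empty one. If each proposal is accepted with
probability at least $R$, then with probability at least $R^n$ an iteration imputes no
rejections for any of the $n$ observations. The new parameter is then drawn from a
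distribution that does not involve the old one. Thus the chain remembers its starting point
for $m$ iterations with probability at most $(1-R^n)^m$, which is already at least as good as
the original bound.

\section{Rejection sampling}

Let $p(x\mid\theta)=f(x,\theta)/Z(\theta)$, for $\theta\in\Theta$, be a probability density
with respect to a measure $\lambda$ on $\bX$. Let $q(x\mid\theta)$ be another, with
$f(x,\theta)\le Mq(x\mid\theta)$ for a constant $M$. The rejection sampler draws independent
proposals $y$ from $q(\cdot\mid\theta)$, and accepts each with probability
$f(y,\theta)/\{Mq(y\mid\theta)\}$. Averaging over $y$, a proposal is accepted with
probability $Z(\theta)/M$.

A proposal lands at $y$ and is accepted with density $f(y,\theta)/M$, and lands there and is
rejected with density $q(y\mid\theta)-f(y,\theta)/M$. The first accepted point $x$ and the
rejections $y_1,\ldots,y_\ell$ before it, where $\ell\ge0$, therefore have joint density
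\begin{equation}
 p(x\mid\theta)\times\frac{Z(\theta)}{M}
 \prod_{j=1}^{\ell}\left\{q(y_j\mid\theta)-\frac{f(y_j,\theta)}{M}\right\}.
 \label{eq:joint}
\end{equation}
Since this factorizes, the rejections are independent of $x$ given $\theta$, as
\citet{rao2016} observed. We need \eqref{eq:joint} to define their algorithm and to identify
its stationary distribution, but not to bound its rate.

\section{Bayesian inference}
\subsection{Sampling with imputed rejections}\label{sec:sampler}

Fix observations $X=(x_1,\ldots,x_n)$ and a prior $p(\theta)$ for which the posterior
$p(\theta\mid X)$ is proper. Let $\cY=(\cY_1,\ldots,\cY_n)$, where $\cY_i$ lists the
rejections before $x_i$. Write $|\cY|$ for the total number of rejections, and
$\cY=\emptyset$ when there are none. Multiplying the prior by $n$ factors of the form
\eqref{eq:joint} gives
\begin{equation}
 p(\theta\mid X,\cY)\propto p(\theta)\prod_{i=1}^n\Bigg[f(x_i,\theta)
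 \prod_{y\in\cY_i}\left\{q(y\mid\theta)-\frac{f(y,\theta)}{M}\right\}\Bigg].
 \label{eq:cond}
\end{equation}
In particular $p(\theta\mid X,\emptyset)\propto p(\theta\mid X)Z(\theta)^n$, which is proper
because $0<Z(\theta)\le M$. On the null set of $\cY$ for which \eqref{eq:cond} cannot be
normalized, any fixed density may be used. Algorithm~\ref{alg:da} is the chain that the
theorem of \citet{rao2016} concerns.

\begin{algorithm}
\caption{One step of the data augmentation chain \citep{rao2016}}\label{alg:da}
\begin{tabular}{p{1.4cm}p{12.2cm}}
\textbf{Input:}  & Data $X$ and a parameter $\theta$\\
\textbf{Output:} & The next parameter $\htheta$\\
\hline
\end{tabular}
\begin{algorithmic}[1]
 \STATE Run the rejection sampler at $\theta$ until its $n$th acceptance, and record the
 rejections as $\cY$.
 \STATE Draw $\htheta$ from $p(\cdot\mid X,\cY)$.
\end{algorithmic}
\end{algorithm}

By the independence in \eqref{eq:joint}, step 1 is a draw from $p(\cY\mid X,\theta)$. The two
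steps thus form a Gibbs sampler for $p(\theta,\cY\mid X)$, and leave $p(\theta\mid X)$
invariant.

\subsection{Related work}

Imputation of rejected proposals appears in \citet{beskos2006} for diffusions and in
\citet{adams2009} for Gaussian process density models. \citet{sudyanti2018} apply the general
scheme of \citet{rao2016} to mixtures on constrained spaces, and study its mixing
empirically.

The only earlier proof of the convergence theorem that we know is the original one. It
bounds $p(\theta\mid X,\cY)/p(\theta\mid X)$ from below by a quantity that decays
geometrically in $|\cY|$. It then integrates over the locations of the rejections, sums a
geometric series over their number, and bounds the result uniformly in $\theta$. The outcome
is a minorization of the transition density by the posterior. We minorize by
$p(\theta\mid X,\emptyset)$ instead, and none of these four steps is needed.

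The tools we use are classical. Both proofs pass from a minorization to a rate by Doeblin's
argument \citep[see][Theorem~8]{roberts2004}; the original cites this step, and we write it
out. Deducing the convergence of a data augmentation chain from the behaviour of its latent
variables is the duality principle of \citet{diebolt1994}. Regeneration in Markov chain
samplers is developed by \citet{mykland1995}, and \citet{lee2014} work with an atom that is
reached from every state with probability bounded below. The empty configuration plays a
related role for birth and death samplers of point processes \citep{geyer1994}. For another
sampler based on thinning, \citet{miasojedow2015} obtain a small set by restricting the
auxiliary variables to a favourable event. Our contribution is to notice that the latent
space of Algorithm~\ref{alg:da} has an atom that alone yields the full theorem.

\section{Convergence properties}\label{sec:conv}

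Algorithm~\ref{alg:da} has transition density
\begin{equation}
 k(\htheta\mid\theta)=E\big\{p(\htheta\mid X,\cY)\mid\theta\big\},
 \label{eq:kernel}
\end{equation}
the expectation being over the $\cY$ produced in step 1. With $k^m$ the density after $m$
steps, call the chain uniformly ergodic with mixing rate at most $\rho<1$ if
$\sup_\theta\int_\Theta|k^m(\htheta\mid\theta)-p(\htheta\mid X)|\,\dif\htheta$ is bounded by
a constant multiple of $\rho^m$. Let
\[
 R=\inf_{\theta\in\Theta}Z(\theta)/M
\]
be the worst-case acceptance probability. \citet[Theorem~2]{rao2016} assume that for all $x$
and $\theta$,
\begin{equation}
 \lambda(\bX)<\infty,\qquad 0<b_f\le f(x,\theta)\le B_f<\infty,\qquad
 0<b_q\le q(x\mid\theta)\le B_q<\infty.
 \label{eq:bounds}
\end{equation}
They set $\beta=b_qr/B_q$, where $r$ is the minimum of $1-f(x,\theta)/\{MZ(\theta)\}$ and is
taken to be positive. Part (b) below is their theorem.

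\begin{theorem}\label{thm:main}
(a) If $R>0$, then for all $\theta\in\Theta$ and $m\ge1$,
\[
 \int_\Theta\big|k^m(\htheta\mid\theta)-p(\htheta\mid X)\big|\,\dif\htheta\le 2(1-R^n)^m.
\]
(b) In particular, under \eqref{eq:bounds} and for any $\beta\ge0$, the chain is uniformly
ergodic with mixing rate at most
\[
 1-\left\{\frac{b_f}{B_f(\beta+R^{-1})}\right\}^n.
\]
\end{theorem}

The proof is in the appendix. Because only $\beta\ge0$ is used, part (b) also holds if $r$ is
read as the smallest rejection probability $1-f(x,\theta)/\{Mq(x\mid\theta)\}$, which seems
to be the intended definition; see Section~\ref{sec:example}.

Part (a) applies to models that \eqref{eq:bounds} excludes. For a density $q$ truncated to a
set $S$, we have $f=q1_S$ and $M=1$, so that $f$ has no positive lower bound. Part (a) asks
only that the probability of $S$ under $q(\cdot\mid\theta)$ stay away from zero, and allows
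$\lambda(\bX)=\infty$.

\section{A finite model attaining the bound}\label{sec:example}

Ignoring every iteration that contains a rejection may look wasteful. However, nothing is
lost if a single rejected proposal reveals the parameter. Fix $0<R<1$ and $N\ge2$, and let
$\bX=\Theta=\{1,\ldots,N\}$, with counting measure and a uniform prior. Take
\begin{equation}
 M=1,\qquad f(x,\theta)=R/N,\qquad q(x\mid\theta)=R/N+(1-R)1\{x=\theta\}.
 \label{eq:example}
\end{equation}
This model satisfies \eqref{eq:bounds}, and has $Z(\theta)/M=R$ for every $\theta$.

\begin{proposition}\label{prop:sharp}
In the model \eqref{eq:example}, for any $n$ observations, any $\theta$ and any $m\ge1$,
\[
 \sum_{\htheta=1}^N\big|k^m(\htheta\mid\theta)-p(\htheta\mid X)\big|=2(1-1/N)(1-R^n)^m.
\]
\end{proposition}

Thus neither the rate $1-R^n$ nor the constant $2$ in Theorem~\ref{thm:main}(a) can be
lowered in general.

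The model also bears on the definition of $r$. The original proof starts from the inequality
$p(\theta\mid X,\cY)\ge(b_f/B_f)^n\beta^{|\cY|}\,p(\theta\mid X)$. With $r$ as printed, here
$r=1-1/N$ and the right side is positive, while after one rejection the left side vanishes
for all but one $\theta$. The inequality is valid when $r$ is the smallest rejection
probability, which in this model is zero. Theorem~\ref{thm:main} shows that the stated rate
is correct under both readings.

\section{Discussion}

We obtained uniform ergodicity from the single event that no proposal is rejected. The
resulting bound deteriorates exponentially in $n$, and Proposition~\ref{prop:sharp} shows
that this cannot be avoided under \eqref{eq:bounds} alone. For particular models it can be
pessimistic. When the rejections say little about $\theta$, the iterations that contain them
also help the chain to mix, and the calculation of \citet{rao2016}, stopped before its last
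inequality, can then improve on both parts of Theorem~\ref{thm:main}. Like the original
theorem, ours does not cover acceptance probabilities that approach zero, or chains in which
the exact draw of $\htheta$ is replaced by a Metropolis--Hastings or Hamiltonian step.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Step 1 returns $\cY=\emptyset$ when its first $n$ proposals are all accepted, which has
probability $\{Z(\theta)/M\}^n\ge R^n$. Keeping only this event in \eqref{eq:kernel},
\[
 k(\htheta\mid\theta)\ge R^n\,p(\htheta\mid X,\emptyset)\qquad\text{for all }\theta,\htheta.
\]
The rest is Doeblin's argument. Let $\nu_m$ be the law of the chain after $m$ steps minus the
posterior, and let $\|\nu_m\|=|\nu_m|(\Theta)$, so that $\|\nu_0\|\le2$. As the posterior is
invariant and $\nu_m(\Theta)=0$, the signed measure $\nu_{m+1}$ has density
\[
 \int_\Theta\big\{k(\htheta\mid t)-R^n\,p(\htheta\mid X,\emptyset)\big\}\,\nu_m(\dif t).
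\]
The term in braces is nonnegative and integrates over $\htheta$ to $1-R^n$. Hence
$\|\nu_{m+1}\|\le(1-R^n)\|\nu_m\|$.

(b) We have $R\ge b_f\lambda(\bX)/M>0$, so (a) applies. Since $b_f\le B_f$ and $\beta\ge0$,
we also have $R\ge b_f/\{B_f(\beta+R^{-1})\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $f$ is constant, both $p(\cdot\mid X)$ and $p(\cdot\mid X,\emptyset)$ are uniform. Since
$q(y\mid\theta)-f(y,\theta)=(1-R)1\{y=\theta\}$, every rejected proposal equals the current
$\theta$, and by \eqref{eq:cond} any rejection forces $\htheta=\theta$. The chain therefore
makes a uniform draw with probability $R^n$, and otherwise stays where it is. It follows that
\[
 k^m(\htheta\mid\theta)-1/N=(1-R^n)^m\big(1\{\htheta=\theta\}-1/N\big),
\]
and summing absolute values over $\htheta$ gives the result.
\end{proof}

\end{document}
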